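# GENERAL LINEAR PROCESSES: A SHORT PROOF OF THE FLUCTUATION INEQUALITY FOR THE EMPIRICAL PROCESS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Chanda and Ruymgaart (1987) bounded the local fluctuations of the empirical process of a vector-valued linear process with bounded marginal densities. Their inequality applies when the deviation and the mass of the rectangle dominate a truncation error, and its proof rests on a fluctuation inequality for independent vectors. We prove their theorem from first principles, under the same conditions. The centred counts of the truncated sample are a conditional expectation of a sum of random signs, and Lévy's reflection argument removes the supremum from that sum. The constants are explicit and a factor $m$ drops out of the bound.

*AMS subject classification:* primary 62M10, secondary 60E15, 62G30.

*Key words and phrases:* linear processes, empirical processes, symmetrization, reflection.

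## 1. INTRODUCTION, NOTATION, ASSUMPTIONS

A linear process may fail to be strongly mixing even when it is a first order autoregression; see Rosenblatt (1980). The theory of empirical processes under mixing, for which we refer to Dedecker, Kroll, Merlevède and Wendler (2026), therefore leaves out some standard time series. Chanda and Ruymgaart (1987, Theorem 2.1) obtained a local exponential inequality that assumes neither mixing nor moments nor smoothness of the error distribution. Later bounds, such as those of Wu (2006) and Chen and Wu (2018), have a different form and require conditions of their own.

The original proof truncates the series and splits the sample into independent subsamples. To each of these it applies the inequality of Ruymgaart and Wellner (1984, Theorem 1.1); see also Einmahl (1987, Inequality 2.5). The main difficulty, a supremum over rectangles, lies in that quoted result, which is proved by way of a Poisson process. One could instead combine the inequality of Talagrand (1996) with an entropy bound, but these are heavier tools. The short martingale argument of Reeve (2024) concerns half-lines and independent real observations.

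In this note a single identity, (2.5), takes care of the dependence, the centring and the symmetrization. It leads to a complete proof that quotes only the inequalities of Markov and Jensen (Section 2). We then recover the rates for univariate density and mode estimation, for a smooth density and a nondegenerate mode (Section 3). A comparison of the proofs and two examples conclude the paper (Section 4).

The ingredients are classical. Truncation and the use of residue classes are taken from Chanda and Ruymgaart (1987). Averaging over independent subsamples by convexity is due to Hoeffding (1963, Section 5). Identity (2.5) merges this with the usual symmetrization, as in van der Vaart and Wellner (1996, Section 2.3). Reflection in one face of a rectangle after another is known from multiparameter processes with independent increments; see Orey and Pruitt (1973). The last computation is that of Bennett (1962). Our contribution is the way these devices are combined.

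We now fix the model. Let $Z=(Z_j)_{j\in\mathbb Z}$ be random vectors in $\mathbb R^d$ and let the $A_k$ be non-random $d\times d$ matrices.

**ASSUMPTION 1.1.** *The $Z_j$ are i.i.d., the series*

$$(1.1)\quad X_i=\sum_{k\in\mathbb Z}A_kZ_{i-k}$$

*converges in probability, and each coordinate of $X_i$ has a density bounded by $M\in(0,\infty)$.*

Chanda and Ruymgaart also ask for continuity of these densities on their supports, which we do not need. Let $|\cdot|$ be the maximum norm. For $m\in\mathbb N=\{1,2,\dots\}$ and $\epsilon>0$ put

$$(1.2)\quad X_{i,m}=\sum_{|k|\le m}A_kZ_{i-k},\qquad \Omega(m,\epsilon)=\Big\{\max_{1\le i\le n}|X_i-X_{i,m}|\le\epsilon\Big\},$$

$$(1.3)\quad \varphi(m,\epsilon)=P(|X_1-X_{1,m}|>\epsilon),\qquad \delta(m,\epsilon)=2d\,\varphi(m,\epsilon)+2d(1+2d)M\epsilon .$$

By stationarity $P(\Omega^c(m,\epsilon))\le n\varphi(m,\epsilon)$. The next assumption is used in Section 3 only.

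**ASSUMPTION 1.2.** *For some $\alpha>\frac12$, $0<\beta<\frac12$ and $\rho>2$ there are sequences $\epsilon_n=O(n^{-\alpha})$ and $m_n=O(n^\beta)$ with $\varphi_n=\varphi(m_n,\epsilon_n)=O(n^{-\rho})$.*

Under this assumption $\delta_n=\delta(m_n,\epsilon_n)=o(n^{-1/2})$.

A *rectangle* is a possibly empty set $R=(x,y]=\{z\in\mathbb R^d:x_j<z_j\le y_j\text{ for all }j\}$, with $x,y\in[-\infty,\infty]^d$. For real $s$ we obtain $R^s$ by replacing each $x_j$ by $x_j-s$ and each $y_j$ by $y_j+s$. The letter $R$ always denotes a rectangle. By right continuity the suprema below reduce to countable ones and are measurable.

## 2. THE FLUCTUATION INEQUALITY

Let $F$ be the law of $X_1$, let $\hat F_n$ be the empirical measure of $X_1,\dots,X_n$, and let $U_n=n^{1/2}(\hat F_n-F)$. We write $F\{x,y\}$ and $U_n\{x,y\}$ for the values on $(x,y]$. Define $\psi(0)=1$ and

$$(2.1)\quad \psi(v)=2v^{-2}\int_0^v\log(1+x)\,dx=2v^{-2}\big[(1+v)\log(1+v)-v\big],\qquad v>0 .$$

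**THEOREM 2.1.** *Under Assumption 1.1, let $n,m\in\mathbb N$, $\epsilon>0$, and let the number $\lambda$ and the rectangle $(a,b]$ satisfy*

$$(2.2)\quad \lambda\ge4n^{1/2}\delta(m,\epsilon),\qquad F\{a,b\}\ge2\delta(m,\epsilon).$$

*Then*

$$(2.3)\quad P\Big(\sup_{a\le x<y\le b}|U_n\{x,y\}|\ge\lambda\Big)\le 2\cdot4^d\exp\left[\frac{-\lambda^2}{128\,mF\{a,b\}}\,\psi\Big(\frac{\lambda}{8n^{1/2}F\{a,b\}}\Big)\right]+n\varphi(m,\epsilon).$$

The supremum extends over all subrectangles of $(a,b]$. This is the theorem of Chanda and Ruymgaart with their constants specified as $A=1/128$, $B=1/8$, $C=2\cdot4^d$, and with $C$ in place of their prefactor $mC$.

**PROOF.** Suppress the arguments of $\varphi$ and $\delta$. Put $p=F\{a,b\}$, $Q=(a,b]^\epsilon$ and $Y_i=X_{i,m}$, and let $G$ be the law of $Y_i$. Divide $\{1,\dots,n\}$ into its residue classes modulo $r=\min(n,2m+1)$. A class has at most $2n/r$ elements. Within a class the $Y_i$ are independent, since they involve disjoint sets of the $Z_j$.

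*Random signs.* Take a uniformly chosen class $I$, fair signs $\sigma_1,\dots,\sigma_n$, and vectors $Y_1',\dots,Y_n'$ with law $G$, all independent of each other and of $Z$. Let $V_i=Y_i$ if $\sigma_i=1$ and $V_i=Y_i'$ if $\sigma_i=-1$. For $D\subset\mathbb R^d$ set

$$(2.4)\quad S(D)=\sum_{i\in I}\sigma_i1_D(V_i),\qquad T=\sup_{R\subset Q}|S(R)| .$$

Given $I$, the points $V_i$, $i\in I$, are i.i.d. with law $G$ whatever the values of the signs. So, given $I$, these points are independent of the signs. On the other hand, each index belongs to $I$ with probability $1/r$. Integrating out the auxiliary variables thus gives, for all $R$,

$$(2.5)\quad \sum_{i=1}^n1_R(Y_i)-nG(R)=2r\,E(S(R)\mid Z).$$

*Truncation.* If $|X_i-Y_i|\le\epsilon$, then

$$(2.6)\quad X_i\in R^{-2\epsilon}\Rightarrow Y_i\in R^{-\epsilon}\Rightarrow X_i\in R\Rightarrow Y_i\in R^{\epsilon}\Rightarrow X_i\in R^{2\epsilon}.$$

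Moving the $2d$ faces of $R$ by $2\epsilon$ changes $F(R)$ by at most $4dM\epsilon\le\delta-\varphi$. Hence

$$(2.7)\quad G(R^{\epsilon})\le F(R^{2\epsilon})+\varphi\le F(R)+\delta,\qquad G(R^{-\epsilon})\ge F(R^{-2\epsilon})-\varphi\ge F(R)-\delta .$$

Combine (2.6) and (2.7) with (2.5) for $R^{\pm\epsilon}$. On $\Omega(m,\epsilon)$ this gives $n^{1/2}|U_n(R)|\le2rE(T\mid Z)+n\delta$ for all $R\subset(a,b]$. Since $n\delta\le n^{1/2}\lambda/4$, the inequalities of Markov and Jensen show that for every $t>0$ the left side of (2.3) is at most

$$(2.8)\quad P\Big(E(T\mid Z)\ge\frac{3n^{1/2}\lambda}{8r}\Big)+n\varphi\le\exp\Big(-\frac{3n^{1/2}\lambda t}{8r}\Big)Ee^{tT}+n\varphi .$$

*Reflection.* Let $P_\sigma$ denote probability given $I$ and the points $V_i$, $i\in I$. Under $P_\sigma$ the signs are still independent and fair. Let $\mathcal H$ be one of the $2d$ nested families of half-spaces $\{z_j\le s\}$ or $\{z_j>s\}$, where $j$ is fixed and $s$ runs through $[-\infty,\infty]$. For every nonempty class of sets $\mathcal D$ and every real $u$ we have

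$$(2.9)\quad P_\sigma\Big(\max_{D\in\mathcal D,\,H\in\mathcal H}S(D\cap H)>u\Big)\le2P_\sigma\Big(\max_{D\in\mathcal D}S(D)>u\Big).$$

Indeed, there are finitely many points, so $\mathcal H$ may be replaced by a finite chain $H_1\subset H_2\subset\cdots$. Consider the event that $l$ is the first index with $S(D\cap H_l)>u$ for some $D\in\mathcal D$. It is determined by the signs of the points in $H_l$. Fix these signs so that it occurs, and pick such a $D$. Then $S(D\setminus H_l)$ is a sum of other signs. It is nonnegative with probability at least $\frac12$, and in that case $S(D)>u$. Summing over $l$ proves (2.9).

Start from $\mathcal D=\{Q\}$ and intersect with each of the $2d$ families in turn. This produces all subrectangles of $Q$. As $S$ and $-S$ have the same law, (2.9) yields $P(T>u)\le2\cdot4^dP(S(Q)>u)$ for all real $u$. Integration against $te^{tu}du$ gives

$$(2.10)\quad \frac{Ee^{tT}}{2\cdot4^d}\le Ee^{tS(Q)}=E\Big[\big(1+G(Q)(\cosh t-1)\big)^{\#I}\Big]\le\exp\Big[\frac{3np}{r}(e^t-1-t)\Big].$$

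Here we used $\#I\le2n/r$, $G(Q)\le p+\delta\le3p/2$ and $\cosh t\le e^t-t$.

Insert (2.10) in (2.8), with $t=\log(1+v)$ and $v=\lambda/(8n^{1/2}p)$. The exponent becomes

$$-\frac{3np}{r}\big[(1+v)\log(1+v)-v\big]=-\frac{3\lambda^2}{128\,rp}\,\psi(v),$$

and (2.3) follows because $r\le3m$. Q.E.D.

If the truncation step is left out, no condition on the distribution is needed.

**COROLLARY 2.1.** *Let $Y_1,\dots,Y_n$ be random vectors in $\mathbb R^d$ with a common law $G$, independent within each residue class modulo $2m+1$, where $m\in\mathbb N$. For every rectangle $Q$ and all $w,p>0$ with $p\ge G(Q)$,*

$$(2.11)\quad P\Big(\sup_{R\subset Q}\Big|\frac1n\sum_{i=1}^n1_R(Y_i)-G(R)\Big|\ge w\Big)\le2\cdot4^d\exp\Big[\frac{-nw^2}{128\,mp}\,\psi\Big(\frac{w}{8p}\Big)\Big].$$

**PROOF.** Take $Z=(Y_1,\dots,Y_n)$ and $\lambda=n^{1/2}w$. By (2.5) the event in (2.11) implies $E(T\mid Z)\ge n^{1/2}\lambda/(2r)$. Continue from (2.8), without the term $n\varphi$. Q.E.D.

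## 3. DENSITY AND MODE ESTIMATION

This section treats the two applications given by Chanda and Ruymgaart; it plays no part in the proof of Theorem 2.1. Let $d=1$, let $f$ be the density of $F$, and put

$$(3.1)\quad \gamma=(1-\beta)/5,\qquad R_x=(x-\tfrac12n^{-\gamma},\,x+\tfrac12n^{-\gamma}],\qquad \hat f_n(x)=n^\gamma\hat F_n(R_x).$$

To get the rate $n^{-\xi}$ directly from Theorem 2.1 one needs $\delta_n=o(n^{-\gamma-\xi})$, because of (2.2). If $\alpha<3\gamma$, Assumption 1.2 does not supply this for every $\xi<2\gamma$. We therefore use a second truncation level.

**THEOREM 3.1.** *Let $d=1$, let Assumptions 1.1 and 1.2 hold, and let $f$ have a bounded continuous second derivative on $\mathbb R$. For $0<\xi<2\gamma$,*

$$(3.2)\quad n^\xi\sup_{x}|\hat f_n(x)-f(x)|\to0\quad\text{a.s.}$$

**PROOF.** By Taylor's formula the bias is $O(n^{-2\gamma})$ uniformly in $x$. Choose $\eta$ with $\max(2\gamma,\gamma+\xi)<\eta<3\gamma$ and put $w=n^{-\eta}$. It suffices to show that $\sup_x|\hat F_n(R_x)-F(R_x)|=O(w)$ a.s.

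Partition the line into $n$ intervals of $F$-measure $1/n$. Each $R_x$ lies between two unions of consecutive cells whose measures differ by at most $2/n=o(w)$. So we need only consider the nonempty unions $R$ of this kind with $F(R)\le Mn^{-\gamma}+2/n$. There are at most $n^2$ of them.

Let $N=\lceil n^{6/5}\rceil$, $Y_i=X_{i,m_n}$ and $W_i=X_{i,m_N}$. Since $\sum_n n\varphi_N<\infty$, almost surely $\max_{i\le n}|X_i-W_i|\le\epsilon_N$ for all large $n$. Moreover $\delta_N=o(n^{-3/5})=o(w)$. By (2.6) and (2.7) it remains to bound the centred averages of

$$(3.3)\quad 1\{W_i\in J\}=1\{Y_i\in J\}+1\{W_i\in J,\,Y_i\notin J\}-1\{W_i\notin J,\,Y_i\in J\}$$

for $J=R^{\pm\epsilon_N}$.

The first event on the right has probability $O(n^{-\gamma})$. Outside a set of probability $\varphi_n+\varphi_N$, the other two force $X_i$ to lie within $\epsilon_n+\epsilon_N$ of an endpoint of $J$. Their probabilities are therefore $O(n^{-1/2})=o(n^{-2\gamma})$. These bounds are uniform in $J$.

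Apply Corollary 2.1 with $Q=(0,1]$ to each of the three sequences of indicators. For the first take $m=m_n$ and $p$ a constant multiple of $n^{-\gamma}$. For the others take $m=\max(m_n,m_N)=O(n^{6\beta/5})$ and $p=n^{-2\gamma}$. In each case $w/p\to0$, and $mp=O(n^{\beta-\gamma})$ because $\beta/5<\gamma$.

Since $1-\beta+\gamma=6\gamma$, there is a $c>0$ such that, for large $n$, the probability that any of these centred averages reaches $w$ in absolute value is at most $48n^2\exp(-cn^{6\gamma-2\eta})$. This is summable, and the Borel–Cantelli lemma finishes the proof. Q.E.D.

The condition $f''(\theta)<0$ below is used in the proof of Theorem 3.2 of Chanda and Ruymgaart, although their statement omits it.

**THEOREM 3.2.** *Under the conditions of Theorem 3.1, suppose that $f$ has a unique maximum at $\theta$ and that $f''(\theta)<0$. If $\hat\theta_n$ maximizes $\hat f_n$, then $n^{\xi/2}(\hat\theta_n-\theta)\to0$ a.s. for $0<\xi<2\gamma$.*

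**PROOF.** As $f$ and $f''$ are bounded, the density $f$ is Lipschitz and so vanishes at infinity. Hence $f(\theta)-f(x)\ge c\min(1,(x-\theta)^2)$ for some $c>0$ and all $x$. Now use $f(\theta)-f(\hat\theta_n)\le2\sup_x|\hat f_n(x)-f(x)|$ and (3.2). Q.E.D.

## 4. DISCUSSION AND EXAMPLES

The classical route to Theorem 2.1 has two layers. For an independent sample, one represents the empirical process as a conditioned Poisson process, removes the conditioning, proves a maximal inequality and estimates Poisson tails. (This outline is from memory; nothing above depends on it.) Chanda and Ruymgaart then add the tail bounds of the subsamples and transfer the sum to $U_n$, adjusting the arguments of $\psi$.

The Poisson process serves to provide independent increments. In Section 2 the random signs provide increments that are both independent and symmetric, and Jensen's inequality is all it takes to reach them. So the Poisson representation and the removal of the conditioning disappear, as does the union bound over subsamples. The two tails are handled together, and $n$ need not be a multiple of $2m+1$. We have not tried to optimize the constants.

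**A NON-MIXING AUTOREGRESSION.** In Rosenblatt's example $X_i=\sum_{k\ge1}2^{-k}Z_{i-k}$, with fair $\{0,1\}$-valued errors, so that $F$ is uniform on $(0,1)$. For $\epsilon=2^{-m}$ we have $\varphi(m,\epsilon)=0$ and $\delta(m,\epsilon)=6\cdot2^{-m}$. Thus for $0\le a<b\le1$ inequality (2.3) holds with prefactor $8$ and no remainder term, provided that $\lambda\ge24\,n^{1/2}2^{-m}$ and $b-a\ge12\cdot2^{-m}$.

**NONLINEAR PROCESSES.** Linearity was used only to define $X_{i,m}$. The proof of Theorem 2.1 applies unchanged to any process $X_i=g((Z_{i-k})_{k\in\mathbb Z})$ with i.i.d. errors and marginal densities bounded by $M$, and to any approximation $X_{i,m}=g_m(Z_{i-m},\dots,Z_{i+m})$, where $g$ and $g_m$ are measurable. Approximations of this kind for nonlinear time series are considered in Chanda and Ruymgaart (1991).
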